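# LOCAL PRIMAL SUPERLINEAR CONVERGENCE OF HAN'S VARIABLE METRIC ALGORITHM WITH NONSYMMETRIC UPDATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A quadratic program depends only on the symmetric part of its matrix. When Han's variable metric algorithm uses the rank-one update of Broyden or of Pearson, the matrix that produces the step therefore need not satisfy the secant equation. Han left the superlinear convergence of these two methods undecided. We work under his local hypotheses: Lipschitz second derivatives, the Jacobian uniqueness condition, good starting data and, for Pearson's update, a positive definite Hessian of the Lagrangian. We prove that the primal iterates converge Q-superlinearly and that $k$ steps multiply their error by at most $C^k/k!$. The primal-dual pairs, which Han studied, need not converge Q-superlinearly. For Broyden's update on well-conditioned convex quadratics of unrestricted dimension, the factorial bound is sharp up to the value of $C$. Already in three variables the worst error over nearby starting data is $k^{-\Theta(k)}$, although the unsymmetrized method stops after at most six steps.

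## 1. Introduction

We consider the problem

$$
\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m,
$$

where $x\in R^n$, and its Lagrangian $L(x,u)=f(x)+u^Tg(x)$.

Han [9] solves (P) through a sequence of quadratic programs whose matrices $H_k$ come from secant updates. For several symmetric updates he proves that the pairs $z^k=(x^k,u^k)$ converge locally and Q-superlinearly. At the end of his Section 5 he lists two nonsymmetric updates, for which he obtained only a linear rate.

These two methods have an unusual feature. The update imposes the secant equation on $H_k$, but the subproblem uses $\frac12(H_k+H_k^T)$. Part of the secant information is stored in a skew-symmetric matrix that the subproblem ignores. Must the matrix that learns the curvature be the matrix that makes the step? If not, what does the mismatch cost? We show that near a regular minimizer the primal iterates keep their superlinear rate. The mismatch can destroy Q-superlinear convergence of the pairs, superlinear convergence to saddle points, and finite termination on quadratics.

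Section 2 describes the algorithm and earlier work. Section 3 gives a superlinear convergence criterion for nonsymmetric matrices and applies it to the two updates. Section 4 proves the factorial rate. Section 5 contains lower bounds and counterexamples, and Section 6 some comments.

Vectors are columns and carry iteration superscripts. We write $\operatorname{sym}M=\frac12(M+M^T)$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the sum of the singular values is $\|\cdot\|_*$. Throughout, $z^*=(x^*,u^*)$ is a Kuhn-Tucker pair of (P). The functions $f$ and $g_i$ are twice differentiable near $x^*$, with second derivatives that are Lipschitz continuous at $x^*$. We put

$$
A=\nabla_{xx}L(z^*),\qquad \mathcal I=\{i:g_i(x^*)=0\},\qquad T=\{v:\nabla g_i(x^*)^Tv=0,\ i\in\mathcal I\}.
$$

## 2. The algorithm

The $k$-th subproblem is

$$
\min_s\ \nabla f(x^k)^Ts+\tfrac12s^TH_ks\quad\text{s.t.}\quad g_i(x^k)+\nabla g_i(x^k)^Ts\le0,\quad i=1,\dots,m.
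$$

With $B_k=\operatorname{sym}H_k$, its Kuhn-Tucker conditions for $(s^k,u^{k+1})$ are

$$
\nabla_xL(x^k,u^{k+1})+B_ks^k=0, \tag{2.1}
$$

$$
\ell_i^k:=g_i(x^k)+\nabla g_i(x^k)^Ts^k\le0,\qquad u_i^{k+1}\ge0,\qquad u_i^{k+1}\ell_i^k=0. \tag{2.2}
$$

**Algorithm** (Han [9])

*Step 1.* Choose $z^0$ and $H_0$, and set $k=0$.

*Step 2.* Among the points $z^{k+1}=(x^k+s^k,u^{k+1})$ that satisfy (2.1) and (2.2), take one nearest to $z^k$. Stop if $s^k=0$.

*Step 3.* With $y^k=\nabla_xL(x^{k+1},u^{k+1})-\nabla_xL(x^k,u^{k+1})$, set

$$
H_{k+1}=H_k+\frac{(y^k-H_ks^k)(c^k)^T}{(c^k)^Ts^k}. \tag{2.3}
$$

Increase $k$ and return to Step 2. □

We speak of *Algorithm N1* when $c^k=s^k$ (Broyden [3]) and of *Algorithm N2* when $c^k=y^k$ (Pearson [17]). These are the updates (5.22) and (5.23) of [9]. A run that stops is continued as a constant sequence. We write

$$
e^k=x^k-x^*,\qquad E_k=H_k-A,\qquad S_k=\operatorname{sym}E_k,\qquad P_k=s^k(s^k)^T/\|s^k\|^2 .
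$$

The following hypotheses are the ones Han uses for the corresponding symmetric updates.

**Assumption 2.1:** The *Jacobian uniqueness condition* holds: $u_i^*>0$ for $i\in\mathcal I$, the gradients $\nabla g_i(x^*)$, $i\in\mathcal I$, are linearly independent, and $A$ is positive definite on $T$. For Algorithm N2, $A$ is positive definite on $R^n$. □

The theory of Broyden, Dennis and Moré [4, 5] gives $E_ks^k=o(\|s^k\|)$. Han's criterion [9, Theorem 4.6] concerns $S_ks^k$ instead. So do the later characterizations of primal superlinear convergence by Boggs, Tolle and Wang [1], Bonnans [2], Fernández, Izmailov and Solodov [6], and Sarabi [21]. To apply them one needs information about $E_k^Ts^k$, which the secant equation does not supply. The usual ways around this are to symmetrize the update itself, as Powell [18] did, or to replace the quadratic program by a complementarity problem containing $H_k$, as Josephy [13] did. We know of no superlinear convergence result for N1 or N2 as they stand.

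Explicit local error bounds of the form $(C/k)^{k/2}$ are known without constraints for the DFP and BFGS methods [11, 20] and for Broyden's method [15]. Jin and Yu [12] treat BFGS with a line search under linear equality constraints. Their global bound $(C/k)^k$ is for function values and corresponds to $(C/k)^{k/2}$ for the iterates. The faster rates in [14, 19] use second derivatives. Our bound has the form $(C/k)^k$ for the iterates, and it allows nonlinear inequality constraints. On the other hand, Gay [7] proved that Broyden's unsymmetrized method solves a nonsingular linear system in at most $2n$ steps if its matrices remain nonsingular. Theorem 5.3 shows how much of this speed symmetrization removes.

## 3. Local Convergence Theorems

Suppose that $z^k$ and $z^{k+1}$ are near $z^*$ and that $\|e^{k+1}\|\le\|e^k\|$. Taylor expansion in (2.1) and (2.2) gives

$$
\nabla g(x^*)(u^{k+1}-u^*)+Ae^{k+1}+S_ks^k=O\big((\|e^k\|+\|u^{k+1}-u^*\|)\|e^k\|\big), \tag{3.1}
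$$

$$
\ell_i^k=g_i(x^*)+\nabla g_i(x^*)^Te^{k+1}+O(\|e^k\|^2). \tag{3.2}
$$

At a minimizer it is enough to test (3.1) against the direction of $e^{k+1}$. The troublesome term then becomes $(e^{k+1})^TE_k^Ts^k=(s^k)^TE_ke^{k+1}$. This is controlled by the *later* secant equations, because $-e^{k+1}$ is the sum of the later steps. The resulting theorem needs no particular update, no constraint qualification and no strict complementarity. Its passage to a limiting critical direction is the standard one, as in [2, 6].

**Theorem 3.1:** Suppose that $v^TAv>0$ for every $v\ne0$ in the critical cone

$$
\{v:\ \nabla g_i(x^*)^Tv\le0\text{ for }i\in\mathcal I,\text{ with equality if }u_i^*>0\}.
$$

Let $z^k\to z^*$ satisfy (2.1) and (2.2) with bounded, possibly nonsymmetric matrices $H_k$. Assume that

(i) $\|e^{k+1}\|\le r\|e^k\|$ for some $r<1$ and all large $k$,

(ii) $H_{k+1}-H_k\to0$,

(iii) $E_ks^k=o(\|s^k\|)$.

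Then $x^k$ converges Q-superlinearly to $x^*$.

*Proof:* We may assume that $e^k\ne0$ for all large $k$. For fixed $N$,

$$
e^{k+1}=e^{k+N+1}-\sum_{j=1}^Ns^{k+j}.
$$

By (i), $\|s^{k+j}\|\le2\|e^{k+1}\|$. By (ii) and (iii), $E_ks^{k+j}=o(\|s^{k+j}\|)$ for each fixed $j$. Hence

$$
\limsup_k\ \|E_ke^{k+1}\|/\|e^{k+1}\|\le r^N\sup_k\|E_k\|.
$$

Since $N$ is arbitrary,

$$
E_ke^{k+1}=o(\|e^{k+1}\|). \tag{3.3}
$$

Suppose that $\|e^{k+1}\|\ge\gamma\|e^k\|$ along a subsequence, with $\gamma>0$. Refine the subsequence so that $e^{k+1}/\|e^{k+1}\|\to v$ and the set $J=\{i:u_i^{k+1}>0\}$ is constant. Then $J$ contains every $i$ with $u_i^*>0$.

For $i\in J$ we have $\ell_i^k=0$, so (3.2) gives $i\in\mathcal I$ and $\nabla g_i(x^*)^Tv=0$. For the other $i\in\mathcal I$ it gives $\nabla g_i(x^*)^Tv\le0$. Thus $v$ is a unit vector in the critical cone, and $v^T\nabla g(x^*)(u^{k+1}-u^*)=0$. Multiplying (3.1) by $v^T$ yields

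$$
v^TAe^{k+1}=-\tfrac12v^TE_ks^k-\tfrac12(s^k)^TE_kv+o(\|e^k\|).
$$

The first term on the right is $o(\|e^k\|)$ by (iii). So is the second, because (3.3) gives $E_kv\to0$ along the subsequence. Division by $\|e^{k+1}\|$ gives $v^TAv=0$ in the limit, a contradiction. □

We now check these hypotheses for N1 and N2. A linear change of variables acts on $H_k$ by congruence, and it commutes with (2.1), (2.2) and Pearson's update. *For N2 we therefore use coordinates in which $A=I$.* The norm in Step 2 will play no role, and the conclusions of Theorems 3.3, 4.5 and 4.6 do not depend on the coordinates, apart from the values of the constants.

Let the columns of $Z$ be an orthonormal basis of $T$. Let $\mu$ be the least eigenvalue of $Z^TAZ$, with $\mu=1$ if $T=\{0\}$. In the rest of this section and in Section 4, the constants implied by $O(\cdot)$ depend only on the problem. The next lemma is a form of the linear convergence theory of [9, Section 3].

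**Lemma 3.2:** Under Assumption 2.1 there are $\varepsilon\in(0,1]$ and $\delta>0$ such that, if $\|z^0-z^*\|\le\varepsilon$ and $\|E_0\|\le\delta$, then N1 and N2 are well defined, $\|E_k\|\le\mu/2$, and the following hold.

(a) $\ell_i^k=0$ for $i\in\mathcal I$, and $u_i^{k+1}=0$ for $i\notin\mathcal I$.

(b) $\|z^{k+1}-z^*\|\le\frac12\|e^k\|$, and hence $\frac12\|e^k\|\le\|s^k\|\le\frac32\|e^k\|$.

(c) $\operatorname{dist}(e^{k+1},T)=O(\|e^k\|^2)$ and $Z^T(Ae^{k+1}+S_ks^k)=O(\|e^k\|^2)$.

(d) $E_{k+1}=E_k(I-P_k)+O(\|e^k\|)$ whenever $e^k\neq0$.

*Proof:* By strict complementarity there is a ball $U$ about $z^*$ such that (2.2) is equivalent to (a) when $z^k,z^{k+1}\in U$. Suppose inductively that $\|z^k-z^*\|\le2^{-k}\varepsilon$ and $\|E_k\|\le2\delta$.

Conditions (2.1) and (a) form a linear system for $z^{k+1}$. Its matrix is nonsingular when $(x^k,B_k)=(x^*,A)$, by Assumption 2.1. It therefore has a uniformly bounded inverse when $\varepsilon$ and $\delta$ are small. The residual of this system at $z^*$ is $O((\delta+\varepsilon)\|e^k\|)$, so its solution satisfies (b). This solution is the only candidate for Step 2 in $U$, and it is the nearest candidate if $\varepsilon$ is small compared with the radius of $U$. This proves (a) and (b), and (c) follows from (3.1) and (3.2).

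By (b) and the mean value inequality, $y^k=As^k+O(\|e^k\|\|s^k\|)$. For both algorithms it follows that $c^k=s^k+O(\|e^k\|\|s^k\|)$. Substitution in (2.3) gives (d). Summing the estimates in (d) gives $\|E_{k+1}\|\le\delta+O(\varepsilon)$. The induction closes if we choose first $\delta\le\mu/4$ and then $\varepsilon$ sufficiently small. □

**Theorem 3.3:** Let Assumption 2.1 hold, and let $z^0$ and $H_0$ be sufficiently close to $z^*$ and $A$. Then for N1 and N2 the sequence $x^k$ converges Q-superlinearly to $x^*$. Moreover, $\|z^{k+2}-z^*\|=o(\|z^k-z^*\|)$.

*Proof:* By Lemma 3.2(b), a run that stops does so at $z^*$. For any other run, (d) gives

$$
\|E_{k+1}\|_F^2\le\|E_k\|_F^2-\|E_kP_k\|_F^2+O(2^{-k}).
$$

As in [4], summation shows that $E_kP_k\to0$. This is condition (iii) of Theorem 3.1, and together with (d) it gives (ii). Condition (i) follows from (b), and the critical cone is $T$. Hence $e^{k+1}=o(\|e^k\|)$. Finally, $\|z^{k+2}-z^*\|\le\frac12\|e^{k+1}\|=o(\|e^k\|)$. □

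## 4. Factorial Rate of Convergence

The Frobenius norm controls sums of squares, which is the source of rates of the form $(C/k)^{k/2}$. We shall bound the sum of the first powers of the contraction factors. Summability in the first power also underlies the theorem of Ge and Powell [8] that the symmetric DFP and BFGS matrices converge.

Our difficulty is that the update $F\mapsto F(I-pp^T)$ contracts the error matrix from one side only. We overcome it by passing to

$$
\Lambda(F)=(1-\lambda)F-\lambda F^T,\qquad 0<\lambda\le\tfrac14,
$$

which is contracted from both sides up to a small remainder. Note that $\|\Lambda(F)\|_*\le\|F\|_*$ and $\operatorname{sym}\Lambda(F)=(1-2\lambda)\operatorname{sym}F$.

**Lemma 4.1:** If $\|p\|=1$ and $\Pi=pp^T$, then

$$
\Lambda(F(I-\Pi))=(I-\lambda\Pi)\,\Lambda(F)\,(I-(1-\lambda)\Pi)-R,\qquad \|R\|_*\le5\lambda\|(\operatorname{sym}F)p\|.
$$

*Proof:* Use an orthonormal basis beginning with $p$. Multiplication by $I-\Pi$ sets the first column of $F$ to zero. The two factors on the right multiply the first row of $\Lambda(F)$ by $1-\lambda$ and its first column by $\lambda$. Comparing blocks, we find that

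$$
F=\begin{pmatrix}\phi&b^T\\a&Y\end{pmatrix}\quad\text{gives}\quad R=\lambda(1-\lambda)\begin{pmatrix}(1-2\lambda)\phi&-(a+b)^T\\a+b&0\end{pmatrix}.
$$

Thus $\|R\|_*\le\lambda(|\phi|+2\|a+b\|)$, while $(\operatorname{sym}F)p=(\phi,\frac12(a+b))$. □

In the next lemma the two contractions together gain a factor of order $\sqrt\lambda$. This outweighs the remainder, which is of order $\lambda$.

**Lemma 4.2:** Let $p^0,\dots,p^N$ be unit vectors, $\Pi_j=p^j(p^j)^T$, and $\kappa\ge1$. Suppose that for $0\le j<N$,

$$
F_{j+1}=F_j(I-\Pi_j)+D_j,\qquad \|r^j\|\le\sqrt\kappa\,|(p^{j+1})^Tr^j|+\zeta_j,
$$

where $r^j=(\operatorname{sym}F_j)p^j$. Then

$$
\sum_{j<N}\|r^j\|\le180\kappa\Big(\|F_0\|_*+\sum_{j<N}\|D_j\|_*\Big)+2\sum_{j<N}\zeta_j .
$$

*Proof:* Put $\lambda=1/(900\kappa)$ and

$$
\Sigma=\sum_{j<N}\|r^j\|,\qquad \Gamma=\|F_0\|_*+\sum_{j<N}\|D_j\|_*+5\lambda\Sigma .
$$

By the singular value decomposition, every matrix $M$ can be written as $XW^T$ with $\|X\|_F^2=\|W\|_F^2=\|M\|_*$. Choose such factorizations

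$$
\Lambda(F_0)=X_0W_0^T,\qquad \Lambda(D_j)-R_j=\hat X_j\hat W_j^T,
$$

where $R_j$ is the remainder in Lemma 4.1 for $F_j$ and $p^j$. By appending columns, define

$$
X_{j+1}=\big[(I-\lambda\Pi_j)X_j,\ \hat X_j\big],\qquad W_{j+1}=\big[(I-(1-\lambda)\Pi_j)W_j,\ \hat W_j\big].
$$

Lemma 4.1 shows that $\Lambda(F_j)=X_jW_j^T$ for all $j\le N$.

Let $\alpha_j=\|X_j^Tp^j\|$ and $\beta_j=\|W_j^Tp^j\|$. For $j\le N$,

$$
0\le\|(I-\lambda\Pi_j)X_j\|_F^2=\|X_j\|_F^2-\lambda(2-\lambda)\alpha_j^2,
$$

$$
0\le\|(I-(1-\lambda)\Pi_j)W_j\|_F^2=\|W_j\|_F^2-(1-\lambda^2)\beta_j^2 .
$$

Summation gives $\lambda(2-\lambda)\sum_{j\le N}\alpha_j^2\le\Gamma$ and $(1-\lambda^2)\sum_{j\le N}\beta_j^2\le\Gamma$. Since $(2-\lambda)(1-\lambda^2)\ge1$,

$$
\Big(\sum_{j\le N}\alpha_j^2\Big)^{1/2}\Big(\sum_{j\le N}\beta_j^2\Big)^{1/2}\le\Gamma/\sqrt\lambda . \tag{4.1}
$$

The definitions of $X_{j+1}$ and $W_{j+1}$ also give

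$$
\|X_j^Tp^{j+1}\|\le\alpha_{j+1}+\lambda\alpha_j,\qquad \|W_j^Tp^{j+1}\|\le\beta_{j+1}+(1-\lambda)\beta_j .
$$

Now

$$
2(1-2\lambda)(p^{j+1})^Tr^j=(p^{j+1})^TX_jW_j^Tp^j+(p^j)^TX_jW_j^Tp^{j+1},
$$

and $2(1-2\lambda)\ge1$. Therefore

$$
|(p^{j+1})^Tr^j|\le\alpha_{j+1}\beta_j+\alpha_j\beta_{j+1}+\alpha_j\beta_j .
$$

By the Cauchy-Schwarz inequality and (4.1),

$$
\Sigma\le3\sqrt{\kappa/\lambda}\,\Gamma+\sum_{j<N}\zeta_j=90\kappa\Gamma+\sum_{j<N}\zeta_j.
$$

The coefficient of $\Sigma$ on the right is $450\kappa\lambda=\frac12$, and the lemma follows. □

Minimization supplies the angle condition in this lemma. If $B$ is symmetric positive definite with condition number at most $\kappa$, and $\|p\|=1$, then

$$
\|Bp\|^2\le\|B\|\,p^TBp\le\kappa\,(p^TBp)^2. \tag{4.2}
$$

For quadratics we obtain explicit constants.

**Theorem 4.3:** Let $m=0$ and let $f$ be a quadratic whose Hessian has its eigenvalues in $[\mu,\nu]$, $\mu>0$. If $\|E_0\|\le\mu/4$, then for every $x^0$ and $k\ge1$ Algorithm N1 satisfies

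$$
\|e^k\|\le\Big(\frac{400\,\nu\,\|E_0\|_*}{\mu^2k}\Big)^k\|e^0\| .
$$

*Proof:* Assume $e^k\ne0$ and put $p^j=s^j/\|s^j\|$ for $j\le k$. Here $E_{j+1}=E_j(I-P_j)$, so $\|E_j\|\le\mu/4$ and $B_j$ has condition number at most $\kappa=5\nu/(3\mu)$. Equation (2.1) at steps $j$ and $j+1$ gives

$$
S_js^j=-Ae^{j+1}=B_{j+1}s^{j+1}.
$$

By (4.2), Lemma 4.2 applies with $F_j=E_j$, $D_j=0$ and $\zeta_j=0$. Hence $\sum_{j<k}\|r^j\|\le300(\nu/\mu)\|E_0\|_*$.

We also have $\|e^{j+1}\|\le\|r^j\|\|s^j\|/\mu\le\|s^j\|/4$, so $\|s^j\|\le\frac43\|e^j\|$. Therefore

$$
\sum_{j<k}\|e^{j+1}\|/\|e^j\|\le400\,\nu\|E_0\|_*/\mu^2,
$$

and the arithmetic-geometric mean inequality completes the proof. □

With constraints, the argument applies as long as the steps are nearly tangent. Put $\rho_j=\|s^{j+1}\|/\|s^j\|$ and $\omega_j=\|e^{j-1}\|^{1/2}$. By Lemma 3.2(b), the $\omega_j$ decrease and $\sum\omega_j=O(1)$.

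**Lemma 4.4:** In the setting of Lemma 3.2, let $1\le i<k$. Suppose that for $i\le j\le k$ we have $s^j\neq0$ and

$$
s^j/\|s^j\|=Zp^j+O(\omega_j),\qquad\|p^j\|=1. \tag{4.3}
$$

Then $\sum_{j=i}^{k-1}\rho_j\le C_1$, where $C_1\ge1$ does not depend on $i$, $k$ or the starting data.

*Proof:* Let $F_j=Z^TE_jZ$. For $i\le j<k$, Lemma 3.2(d) gives $F_{j+1}=F_j(I-\Pi_j)+O(\omega_j)$. Lemma 3.2(c) at steps $j$ and $j+1$ gives

$$
Z^TS_js^j=Z^TB_{j+1}s^{j+1}+O(\|e^j\|^2).
$$

Dividing by $\|s^j\|$ and using $\rho_j\le\frac32$, we obtain

$$
r^j=\rho_j(Z^TB_{j+1}Z)p^{j+1}+O(\omega_j).
$$

The eigenvalues of $Z^TB_{j+1}Z$ lie in $[\mu/2,\|A\|+\mu/2]$. By (4.2), Lemma 4.2 applies with $\zeta_j=O(\omega_j)$ and gives $\sum\|r^j\|=O(1)$. Finally, $\frac\mu2\rho_j\le\|r^j\|+O(\omega_j)$. □

We do not need to assume tangency. It can fail only after an exceptionally good step, and the gain from that step pays for restarting the estimate.

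**Theorem 4.5:** Under Assumption 2.1 there is a constant $C$ such that, for all $z^0$ and $H_0$ sufficiently close to $z^*$ and $A$, Algorithms N1 and N2 satisfy

$$
\|x^k-x^*\|\le\frac{C^k}{k!}\|x^0-x^*\|,\qquad k=0,1,\dots.
$$

The multipliers satisfy $\|u^{k+1}-u^*\|=O(\|x^k-x^*\|)$.

*Proof:* The last assertion is Lemma 3.2(b). Call an index $j$ *fast* if $\|e^{j+1}\|\le\|e^j\|^{3/2}$. If $T=\{0\}$ and $\varepsilon$ is small, Lemma 3.2(c) shows that every index is fast. In general, if $j-1$ is not fast, then Lemma 3.2 gives

$$
\operatorname{dist}(s^j,T)=O(\|e^{j-1}\|^2),\qquad \|s^j\|>\tfrac12\|e^{j-1}\|^{3/2},
$$

so (4.3) holds for $j$.

Fix $k\ge1$ with $e^k\ne0$. Let $i$ be the last fast index less than $k$, or let $i=0$ if there is none. In either case

$$
\|e^{i+1}\|\le2^{-i/2}\|e^i\|. \tag{4.4}
$$

Put $N=k-i$. If $N\ge3$, then (4.3) holds for $i+2\le j\le k$. Lemma 4.4 and the arithmetic-geometric mean inequality give

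$$
\|e^k\|\le2\|s^k\|\le2\Big(\frac{C_1}{N-2}\Big)^{N-2}\|s^{i+2}\|\le\frac{2C_1^{N-2}}{(N-2)!}\|e^{i+1}\|.
$$

With $C_2=4C_1$ this implies

$$
\|e^k\|\le\frac{C_2^N}{N!}\|e^{i+1}\|, \tag{4.5}
$$

which is also true for $N=1,2$.

Take $C=4C_2$ and assume the theorem for indices less than $k$. By (4.4), (4.5) and the binomial theorem,

$$
\frac{\|e^k\|}{\|e^0\|}\le\frac{(C/\sqrt2)^i\,C_2^{k-i}}{i!\,(k-i)!}\le\frac{(C/\sqrt2+C_2)^k}{k!}\le\frac{C^k}{k!}.\qquad\square
$$

We shall see in Theorem 5.4 that the pairs $z^k$ need not converge Q-superlinearly. When the iterates stay on affine active constraints, summability of the $\rho_j$ shows that such failures are exceptional.

**Theorem 4.6:** In the setting of Lemma 3.2, fix $z^0$, and suppose that $g_i$ is affine and $g_i(x^0)=0$ for every $i\in\mathcal I$. Then $z^k$ converges Q-superlinearly for Lebesgue almost every $H_0\in R^{n\times n}$ with $\|H_0-A\|\le\delta$.

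*Proof:* If $\mathcal I$ is empty, then $u^k=u^*$ for $k\ge1$ and Theorem 3.3 applies. If $T=\{0\}$, then $x^0=x^*$. Otherwise choose $i\in\mathcal I$ and put $b=\nabla g_i(x^*)$. All steps lie in $T$, and $y^k=\nabla f(x^{k+1})-\nabla f(x^k)$.

Fix $H_0$ and replace it by $H_0+wb^T$, where $w$ ranges over the bounded subset of $T$ for which the new matrix stays in the ball. Since $b^Ts^k=0$, induction with (2.1), (2.3) and Lemma 3.2(a) shows that $x^k$ is unchanged, $H_k$ changes by $wb^T$, and $u_i^{k+1}$ changes by $-\frac12w^Ts^k$.

We may assume that the run does not stop. Lemma 4.4 gives $\sum\rho_k<\infty$, so there are positive numbers $M_k\to\infty$ with $\sum M_k\rho_k<\infty$. The vectors $w$ for which $|u_i^{k+1}-u_i^*|\le M_k\|s^{k+1}\|$ lie in a slab of width $4M_k\rho_k$. By the Borel-Cantelli lemma, almost every $w$ lies in only finitely many of these slabs. For such $w$ and large $k$,

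$$
\|z^{k+2}-z^*\|\le\tfrac12\|e^{k+1}\|\le\|s^{k+1}\|\le\|z^{k+1}-z^*\|/M_k .
$$

The set of exceptional matrices is a Borel set, so Fubini's theorem completes the proof. □

## 5. Examples

We first show that Theorem 4.3 has the right form when the dimension is unrestricted. The proof is the familiar tridiagonal construction for first-order methods [16, Section 2.1].

**Proposition 5.1:** Let $k\ge1$ and $0<\Delta\le\frac15$. There is a quadratic on $R^{k+1}$, with Hessian eigenvalues in $[\frac45,\frac65]$ and $\|I-A\|_*\le\Delta$, on which N1 with $H_0=I$ and $x^0=0$ gives

$$
\|e^k\|\ge\tfrac45\Big(\frac{\Delta}{2k}\Big)^k\|e^0\|>0.
$$

*Proof:* Let $J$ have ones on the subdiagonal and zeros elsewhere. Put $\tau=\Delta/(2k)$, $A=I-\tau(J+J^T)$ and $f(x)=\frac12x^TAx-x_1$. The claims about $A$ follow from $\|J\|=1$ and $\|J\|_*=k$.

By induction, $x^j$ vanishes after its first $j$ coordinates, and $H_j-I$ vanishes outside its leading block of order $j+1$. Hence the last coordinate of $x^k$ is zero. The Neumann series for $A^{-1}$ shows that the last coordinate of $x^*$ is at least $\tau^k$ and that $\|x^*\|\le\frac54$. □

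The next two examples are built from $f(x)=\frac12\|x\|^2$ on $R^{1+q}$ with $m=0$. Here N1 and N2 coincide. As long as $\|E_k\|<1$, the iteration is equivalent to

$$
x^{k+1}=-S_ks^k,\qquad E_{k+1}=E_k(I-P_k). \tag{5.1}
$$

**Lemma 5.2:** Let $Y_k\in R^{q\times q}$ and $t^k,v^k\in R^q$, and put

$$
a^k=Y_k(t^k-t^{k-1}),\qquad \theta_k=-\tfrac12(t^k)^TY_kt^{k-1}.
$$

Suppose that on a range of indices $0<|\theta_k|<1$ and

$$
Y_{k+1}=Y_k-\frac{a^k(t^k)^T}{1+\|t^k\|^2},\qquad a^k+Y_k^Tt^k=2\theta_kv^{k+1},\qquad (1+\theta_k)v^k=t^k+\theta_kv^{k+1}. \tag{5.2}
$$

Let the nonzero numbers $\xi_k$ satisfy $\xi_{k+1}=\xi_k\theta_k/(1+\theta_k)$. Then (5.1) holds on this range for

$$
E_k=\begin{pmatrix}0&0\\-Y_kt^{k-1}&Y_k\end{pmatrix},\qquad x^k=\xi_k(1,v^k),\qquad s^k=-\frac{\xi_k}{1+\theta_k}(1,t^k).
$$

*Proof:* The third equation in (5.2) gives $s^k=x^{k+1}-x^k$. We have $E_k(1,t^k)=(0,a^k)$ and $E_k^T(1,t^k)=(2\theta_k,Y_k^Tt^k)$. The second equation therefore gives $S_k(1,t^k)=\theta_k(1,v^{k+1})$, that is, $x^{k+1}=-S_ks^k$. Finally, $E_k(I-P_k)$ has first row zero, has lower right block $Y_{k+1}$, and annihilates $(1,t^k)$. So it equals $E_{k+1}$. □

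For small $t^k$ and $v^k$, the second equation in (5.2) is approximately $(Y+Y^T)t^k=Yt^{k-1}$. If $Y$ is a multiple of the rotation through $60^\circ$, then $t^k$ turns without shrinking, and the update makes almost no progress.

**Theorem 5.3:** Let $f(x)=\frac12\|x\|^2$ on $R^3$ and $m=0$. There is an absolute constant $c>0$ with the following property. For every $\delta\in(0,\frac14]$ and every integer $K\ge1$ there are $x^0\ne0$ and a nonsymmetric $H_0$ with $\|H_0-I\|\le\delta$ such that N1 and N2 give

$$
\|x^{k+1}\|\ge\frac{c\,\delta}{K^2}\|x^k\|,\qquad 0\le k<K.
$$

*Proof:* Take $q=2$ and let $\Omega$ be the rotation through $\pi/3$, so that $\Omega+\Omega^T=I$. Put $\sigma=\delta/4$ and $\eta=\eta_0/K$, where $\eta_0$ is a small absolute constant. All implied constants in this proof are absolute.

We solve (5.2) backwards, starting from $Y_K=\sigma\Omega$, $v^K=0$ and any $t^{K-1}$ of length $\eta$. Suppose that $(Y,t,v)=(Y_{k+1},t^k,v^{k+1})$ satisfies

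$$
\|Y/\sigma-\Omega\|\le\gamma\le\tfrac12,\qquad \eta/2\le\|t\|\le2\eta,\qquad\|v\|\le3\eta. \tag{5.3}
$$

The linear equation

$$
a+\frac{t^Ta}{1+\|t\|^2}(t-v)=-Y^Tt-(t^TYt)v \tag{5.4}
$$

has matrix $I+O(\eta^2)$. It therefore has a solution $a=-Y^Tt+O(\sigma\eta^3)$. Define

$$
Y_k=Y+\frac{at^T}{1+\|t\|^2},\qquad t^{k-1}=t-Y_k^{-1}a .
$$

Here $\|Y_k-Y\|\le C_0\sigma\eta^2$ for an absolute constant $C_0$, so the inverse exists. With these definitions $a^k=a$, the first equation in (5.2) holds, and

$$
-2\theta_k=t^TYt-\frac{t^Ta}{1+\|t\|^2}.
$$

The second equation in (5.2) is then exactly (5.4). Since $I+\Omega^{-1}\Omega^T=\Omega^{-1}$, we obtain

$$
t^{k-1}=\Omega^{-1}t+O\big((\gamma+\eta^2)\|t\|\big),\qquad \theta_k=-\tfrac12\sigma\|t\|^2\big(1+O(\gamma+\eta^2)\big). \tag{5.5}
$$

We define $v^k$ by the third equation in (5.2). Then $\|v^k\|\le3\eta$, because $|\theta_k|\le\frac16$.

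Now take $\gamma=C_0K\eta^2=C_0\eta_0^2/K$. In $K$ backward steps $Y/\sigma$ moves by at most $\gamma$. By (5.5), each step multiplies $\|t\|$ by $1+O(\eta_0^2/K)$. For small $\eta_0$, induction shows that (5.3) persists through all $K$ steps and that $|\theta_k|\ge\sigma\eta^2/16$.

Lemma 5.2 now gives a run with $\|E_k\|\le2\sigma\le\delta$ and

$$
\|x^{k+1}\|/\|x^k\|\ge\tfrac12|\theta_k|\ge\frac{\eta_0^2\,\delta}{128K^2}.\qquad\square
$$

Fix $\delta\in(0,\frac14]$, and for this quadratic let $W_k$ be the supremum of $\|x^k\|/\|x^0\|$ over $x^0\ne0$ and $\|H_0-I\|\le\delta$. Theorems 4.3 and 5.3 give

$$
(c\delta/k^2)^k\le W_k\le(1200\,\delta/k)^k .
$$

The worst-case number of steps needed for relative accuracy $\epsilon$ is therefore of exact order $\log(1/\epsilon)/\log\log(1/\epsilon)$. If the step were computed from $H_k$ itself, six steps would always suffice [7].

We next disprove the primal-dual statement that Han left undecided.

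**Theorem 5.4:** Consider the problem

$$
\text{minimize }\tfrac12\|x\|^2+x_3\quad\text{subject to }-x_3\le0,\qquad x\in R^3,
$$

which satisfies Assumption 2.1 with $x^*=0$, $u^*=1$ and $A=I$. There are $z^0$ and symmetric $H_0$, arbitrarily close to $z^*$ and $I$, for which the pairs $z^k$ generated by N1 and N2 do not converge Q-superlinearly.

*Proof:* We construct a run in the plane with an asymptotically periodic step direction, give it a symmetric start, and then add the constraint.

*The planar run.* For $q=1$, the equations (5.2) hold if $(t^k,v^{k+1},Y_{k+1})=\Phi(t^{k-1},v^k,Y_k)$, where

$$
\Phi(t,v,Y)=\Big(\bar t,\ \frac1{\bar t}-\frac2t,\ Y\,\frac{1+t\bar t}{1+\bar t^{\,2}}\Big),\qquad \bar t=\frac{2v+Yt}{2+2Y+Ytv}.
$$

The plane $Y=0$ is invariant, and on it $\Phi$ acts as $(t,v)\mapsto(v,1/v-2/t)$. Define $\alpha,\beta>0$ by $\alpha^2=(5-\sqrt5)/2$ and $\beta^2=(5+\sqrt5)/2$. Then $\alpha\beta=\sqrt5$, and this plane contains the cycle

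$$
(\alpha,\beta)\to(\beta,-\alpha)\to(-\alpha,-\beta)\to(-\beta,\alpha)\to(\alpha,\beta).
$$

Over either half of the cycle, the derivative within the plane is

$$
\begin{pmatrix}0&1\\2/\beta^2&-1/\alpha^2\end{pmatrix}\begin{pmatrix}0&1\\2/\alpha^2&-1/\beta^2\end{pmatrix}.
$$

This matrix has trace $11/5$ and determinant $4/5$, so its eigenvalues are $(11\pm\sqrt{41})/10$. Over the same two steps, $Y$ is multiplied to first order by

$$
\frac{(1+\alpha\beta)(1-\alpha\beta)}{(1+\beta^2)(1+\alpha^2)}=-\frac4{11}.
$$

Since $4/11<(11-\sqrt{41})/10$, the derivative of $\Phi^4$ at $(\alpha,\beta,0)$ has the simple eigenvalue $16/121$, and its other two eigenvalues are larger. The corresponding eigenvector does not lie in the plane $Y=0$.

We use the strong stable manifold theorem [10] in the following form. Suppose that the derivative of a smooth local diffeomorphism at a fixed point has a simple eigenvalue in $(0,1)$ that is strictly smaller in modulus than all the others. Then there is a $C^1$ arc through the fixed point, tangent to the eigenvector, which is mapped into itself and whose points converge to the fixed point.

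On this arc for $\Phi^4$ we have $t-\alpha=O(|Y|)$. Choose $(t^0,v^1,Y_1)$ on the arc with $Y_1\ne0$ small, and choose $\xi_1\ne0$ small. Lemma 5.2 gives a planar run for $k\ge1$. We denote its iterates, steps and error matrices by $\bar x^k$, $\bar s^k$ and $G_k$. From here on, implied constants may depend on the run. The numbers $Y_k$ are nonzero and tend to zero, and $|Y_{k+1}|$ and $|\theta_k|$ are both comparable to $|Y_k|$. Moreover,

$$
t^k=\alpha+O(|Y_k|),\qquad t^{k+1}\to\beta\qquad\text{as }k\to\infty\text{ through multiples of }4. \tag{5.6}
$$

*A symmetric start.* Put $p=(1,t^0)$ and

$$
G_0=G_1+\frac{Y_1t^0}{v^1-t^0}\begin{pmatrix}1\\v^1\end{pmatrix}p^T .
$$

This matrix is symmetric, and it tends to zero with $Y_1$ because $\alpha\ne\beta$. Since $G_1p=0$, the vector $G_0p$ is a nonzero multiple of $\bar x^1$. Choose the multiple $\bar s^0$ of $p$ for which $-G_0\bar s^0=\bar x^1$, and put $\bar x^0=\bar x^1-\bar s^0$. Then (5.1) holds for $k=0$ as well.

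*The constrained run.* For small $\tau>0$ put $w=\tau(-\alpha,1)$ and

$$
x^0=(\bar x^0,0),\qquad u^0=1,\qquad H_0=I+\begin{pmatrix}G_0&w\\w^T&0\end{pmatrix}.
$$

Choosing $\tau$ and $Y_1$, and then $\xi_1$, small enough puts these data as close to $z^*$ and $I$ as we wish. By Lemma 3.2 the constraint stays active. Hence

$$
x^k=(\bar x^k,0),\qquad E_k=\begin{pmatrix}G_k&w\\(w^k)^T&0\end{pmatrix},
$$

where $(w^k)^T$ undergoes the same projections as the rows of $G_k$. Since $w^1$ is orthogonal to $p$, the row $(w^1)^T$ is a multiple of the second row of $G_1$. The same multiple relates these rows for all $k\ge1$, so $w^k=O(|Y_k|)$. The third component of (2.1) now reads

$$
u^{k+1}-1=\tfrac12(w+w^k)^T\bar s^k=-\frac{\xi_k}{2(1+\theta_k)}\big(\tau(t^k-\alpha)+O(|Y_k|)\big).
$$

Let $k\to\infty$ through multiples of $4$. By (5.6), $u^{k+1}-1=O(|\xi_kY_k|)=O(|\xi_{k+1}|)$, and so $\|z^{k+1}-z^*\|=O(|\xi_{k+1}|)$. At the next step, however,

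$$
|u^{k+2}-1|/|\xi_{k+1}|\to\tfrac12\tau(\beta-\alpha)>0 .
$$

Thus $\|z^{k+2}-z^*\|/\|z^{k+1}-z^*\|$ does not tend to zero. □

For Broyden's method and for Powell's symmetric update, local superlinear convergence needs only a nonsingular Hessian [4]. Our last example shows that the second-order condition in Theorems 3.1 and 3.3 cannot be weakened in this way.

**Proposition 5.5:** Let $m=0$ and $f(x)=\frac12x^TAx$, where $A$ is any nonsingular indefinite symmetric matrix. There are starting data arbitrarily close to $(0,A)$ from which N1 converges linearly and not superlinearly.

*Proof:* Choose a unit vector $p$ with $p^TAp=0$. Put $H_0=A+2\tau\,p(Ap)^T$ with $\tau>0$ small, and let $x^0\neq0$ be a multiple of $p$. Then $B_0$ is nonsingular, $H_0p=Ap$ and $B_0p=(1+\tau)Ap$. Hence $s^0=-x^0/(1+\tau)$, and the update leaves $H_0$ unchanged. By induction, $x^k=(\tau/(1+\tau))^kx^0$. □

## 6. Comments

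(1) The proof of Theorem 3.1 estimates $v^TE_ks^k$ and $v^TE_k^Ts^k$ separately, and Lemma 3.2 does not use the symmetry of $B_k$. Theorems 3.1 and 3.3 therefore remain true if (2.1) is written with $B_k=(1-\vartheta)H_k+\vartheta H_k^T$ for any fixed real $\vartheta$, and $S_k=B_k-A$. In particular, near an unconstrained minimizer with positive definite Hessian, Broyden's method stays Q-superlinear even when every step is computed from the transposed matrix.

(2) In fixed dimension we have determined the worst-case error only between $k^{-2k}$ and $k^{-k}$, up to geometric factors. The data in Proposition 5.1 and Theorem 5.3 depend on the number of steps, and we do not claim that a single infinite run is this slow. We also do not know whether Theorem 5.3 holds with a symmetric $H_0$, or whether Theorem 4.6 extends to curved constraints.
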